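\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Pos}{\mathcal{P}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\T}{^{\mathsf{T}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\fro}[1]{\lVert #1\rVert_{\mathsf{F}}}
\newcommand{\thd}[2]{d_{\mathsf{tH}}(#1,#2)}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\homog}{homog}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\lin}{span}
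\DeclareMathOperator{\size}{size}

\title{The size of semidefinite approximations\\ of moment sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We study how large a spectrahedral shadow has to be in order to
  approximate the set of moments of degree at most $2d$ of probability
  measures on $\R^n$. This set is unbounded, and the error $\delta$ is
  measured between homogenizations. The size of a spectrahedral shadow
  is the order of its matrix inequality plus the number of auxiliary
  variables. For fixed $n$ and $d\geq2$ we prove that the least size
  lies between constant multiples of $\delta^{-n/4+O(n^{2/5})}$ and
  $\delta^{-n/4}$. Hence the optimal exponent is asymptotic to $n/4$ as
  $n$ grows, whatever the degree. Moreover, this exponent is a threshold
  for the number of auxiliary variables. If $\gamma<1/4$, $n$ is large
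  and $\delta$ is small, an approximation with at most
  $\delta^{-\gamma n}$ of them needs a matrix inequality of order
  $\delta^{-c_\gamma n^4}$. Finally, we transfer the size bounds to the
  cone of nonnegative polynomials, with size measured by the dimension
  of the lifting cone.
\end{abstract}

\section{Introduction}\label{sec1}

How many linear inequalities are needed to describe a convex set up to
an error $\delta$ is a classical question of convex geometry. For a
convex body in $\R^D$, Dudley \cite{Dud74} shows that
$O(\delta^{-(D-1)/2})$ suffice, and a ball requires this many. Auxiliary
variables can change the picture completely. Ben-Tal and Nemirovski
\cite{BN01a} approximate the ball by the projection of a polyhedron with
only $O(D\log(1/\delta))$ facets.

Still more is possible with \emph{spectrahedral shadows}, the sets
described by a linear matrix inequality with auxiliary variables. Helton
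and Nie \cite{HN09} conjectured that every convex semialgebraic set is
of this kind. Scheiderer \cite{Sch18} refuted the conjecture. His
counterexamples include the \emph{moment sets} $M_{n,2d}$ with $n\geq3$
and $d\geq2$, the closed convex hulls of the vectors of monomials of
degree at most $2d$ in $n$ variables. Linear optimization over
$M_{n,2d}$ is the global minimization of polynomials, and semidefinite
approximations of moment sets are at the heart of polynomial
optimization \cite{Las01}. Since no exact description exists, one would
like to know the price of an approximate one.

Upper bounds come from particular constructions. For instance, the
convergence rate of Fang and Fawzi \cite{FF21} for the sum-of-squares
hierarchy on the $n$-dimensional sphere leads to matrices of order
$O(\delta^{-n/2})$. Lower bounds on the degree of particular
certificates are also known, see \cite{ZG26}, where a quartic Taylor
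term is the obstruction. Lower bounds that apply to all semidefinite
formulations begin with Lee, Raghavendra and Steurer \cite{LRS15}. They
have recently been made exponential for combinatorial problems
\cite{KL26,PP26}, and Gharibian, Hecht and Rudolph \cite{GHR26} have
obtained strong bounds for the set of separable quantum states. These
results concern growing dimension, as do those of \cite{Faw21} for
polyhedral approximations and of \cite{RRSW19} for matrix inequalities
without auxiliary variables. For a fixed set they remain bounded as
$\delta$ tends to zero.

Moment sets are unbounded, so a notion of error has to be chosen first.
D\"orfler and L\"ohne \cite{DL23} compare the homogenizations of two
convex sets in the truncated Hausdorff distance. They use the resulting
\emph{homogeneous $\delta$-approximations} to approximate spectrahedral
shadows by polyhedra and show that the concept is compatible with
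polarity. Here we adopt their concept and let the spectrahedral shadow
be the approximating set. Its description has two parameters, the order
$\ell$ of the matrix inequality and the number $m$ of auxiliary
variables. Let $\size_\delta(M_{n,2d})$ be the least value of $\ell+m$
for a homogeneous $\delta$-approximation of $M_{n,2d}$. Our main result,
Theorem~\ref{ThMain}, states that for $d\geq2$ and $0<\delta\leq1/2$
\[
  c\,\delta^{-n/4+20n^{2/5}+15}\;\leq\;\size_\delta(M_{n,2d})\;\leq\;
  C\,\delta^{-n/4},
\]
where $c,C>0$ depend only on $n$ and $d$. The lower bound is informative
for large $n$ and determines the exponent up to a factor tending to one.
Below this exponent auxiliary variables lose most of their power. For
$\gamma<1/4$, large $n$ and small $\delta$, the restriction
$m\leq\delta^{-\gamma n}$ forces $\ell\geq\delta^{-c_\gamma n^4}$. For
quartics this is, up to a constant factor in the exponent, the cost of a
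polyhedron without any auxiliary variables.

The next section collects notation and four standard results. In
Section~\ref{sec3} we construct approximations of size
$O(\delta^{-n/4})$. Section~\ref{sec4} shows that an approximation with
substantially fewer auxiliary variables gives rise to a matrix
inequality \emph{without} auxiliary variables for the quartic moments in
$p<n$ variables. In Section~\ref{sec5} we prove that such an inequality
needs order $\varepsilon^{-\Omega(p^4)}$ to reach accuracy
$\varepsilon$. Because $p^4$ grows faster than $p$, we can take $p$ much
smaller than $n$ and $\varepsilon$ much larger than $\delta$. This is
why the leading constant $1/4$ survives the argument.

\section{Preliminaries}\label{sec2}

We write $\cl$, $\conv$, $\cone$ and $\lin$ for closure, convex hull,
conical hull and linear hull. The Euclidean norm is $\norm{\cdot}$ and
$B$ is its closed unit ball. The norm of a polynomial is the Euclidean
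norm of its coefficient vector. A \emph{form} is a homogeneous
polynomial. The \emph{polar cone} of $K$ is
$K^*=\{g\mid g\T z\leq0\text{ for all }z\in K\}$. If $K$ is a closed
convex cone, the distance of a point $z$ to $K$ equals
\begin{equation}\label{EqDist}
  d(z,K)=\max\{g\T z\mid g\in K^*\cap B\}.
\end{equation}
The \emph{truncated Hausdorff distance} $\thd{K_1}{K_2}$ of two closed
convex cones is the Hausdorff distance of $K_1\cap B$ and $K_2\cap B$.
Equivalently, it is the least $\delta$ such that
$d(z,K_2)\leq\delta\norm{z}$ on $K_1$ and $d(z,K_1)\leq\delta\norm{z}$
on $K_2$. The \emph{homogenization} of a convex set $S$ is
$\homog S=\cl\cone(S\times\{1\})$.

Let $\Sym^r$ be the space of real symmetric $r\times r$ matrices, with
inner product $X\bullet Y=\tr(XY)$, positive semidefinite cone
$\Sym^r_+$ and corresponding order $\preceq$. The Frobenius and trace
norms of a matrix are $\fro{\cdot}$ and $\norm{\cdot}_1$. A
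\emph{spectrahedral shadow} of \emph{order} $\ell$ with $m$
\emph{auxiliary variables} is a set
\begin{equation}\label{EqShadow}
  S=\{z\in\R^D\mid\exists\,y\in\R^m\colon A_0+\A(z)+\B(y)\succeq0\},
\end{equation}
where $A_0\in\Sym^\ell$ and $\A,\B$ are linear maps into $\Sym^\ell$.
The coefficients are arbitrary real numbers.

Besides Plancherel's theorem we use the following facts.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} Closed convex cones satisfy
  $\thd{K_1^*}{K_2^*}=\thd{K_1}{K_2}$, see \cite[Theorem 1]{WW67}.
\item\label{F2} Let $\Lambda$ be a linear map from a finite-dimensional
  space to $\Sym^r$ that takes a positive definite value. Every linear
  functional that is nonnegative on $\{w\mid\Lambda(w)\succeq0\}$ equals
  $w\mapsto\Lambda(w)\bullet Y$ for some $Y\succeq0$. This is conic
  duality, see \cite{BN01b}.
\item\label{F3} For every norm $\norm{\cdot}_U$ on a real space of
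  dimension at most $N$ there is a Euclidean norm $|\cdot|$ with
  $\norm{\cdot}_U\leq|\cdot|\leq\sqrt N\,\norm{\cdot}_U$, see
  \cite{Joh48}.
\item\label{F4} If $X,Y\succeq0$, then
  $\fro{X^{1/2}-Y^{1/2}}^2\leq\norm{X-Y}_1$, see \cite[Lemma 4.1]{PS70}.
\end{enumerate}

The letters $c$ and $C$ denote positive constants that may change from
line to line. They, and the constants implied by $O(\cdot)$, may depend
on the dimensions and degrees $n,d,p,s,j$ occurring in the respective
statement. They never depend on an error tolerance, on the order of a
matrix or on the number of auxiliary variables.

\section{Constructing homogeneous $\delta$-approximations of moment
  sets}\label{sec3}

In this section we introduce the sets to be approximated and prove the
upper bound. The first part of the following definition is taken from
\cite{DL23}, where the approximating set is a polyhedron.

\begin{definition}
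  A convex set $S\subseteq\R^D$ is a \emph{homogeneous
  $\delta$-approximation} of a convex set $M\subseteq\R^D$ if
  $\thd{\homog S}{\homog M}\leq\delta$. The least value of $\ell+m$ for
  which $M$ has a homogeneous $\delta$-approximation of the form
  \eqref{EqShadow} is denoted by $\size_\delta(M)$.
\end{definition}

Let $D=\binom{n+2d}{n}-1$. The \emph{moment set} is
\[
  M_{n,2d}=\cl\conv\{(x^\alpha)_{1\leq|\alpha|\leq2d}\mid x\in\R^n\}
  \subseteq\R^D .
\]
For $(x_0,x)\in\R^{n+1}$ put
$v(x_0,x)=(x_0^{2d-|\alpha|}x^\alpha)_{|\alpha|\leq2d}\in\R^{D+1}$, with
the entry $x_0^{2d}$ in the last position. We identify $f\in\R^{D+1}$
with the form $f\T v(x_0,x)$ and with the polynomial $f\T v(1,x)$. Then
\[
  K:=\homog M_{n,2d}=\cl\cone v(\R^{n+1}),
\]
and $\Pos:=-K^*$ is the cone of nonnegative polynomials of degree at
most $2d$ on $\R^n$.

\begin{example}
  The set $M_{1,2}$ is the epigraph of the parabola, which illustrates
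  homogenization in \cite{DL23}. More generally, $M_{n,2}$ is described
  exactly by a matrix inequality of order $n+1$. We therefore assume
  $d\geq2$ from now on.
\end{example}

The construction covers the domain with small balls and uses a
certificate of fixed degree on each. Certificates of low degree on the
cells of a subdivision also appear in \cite{ADHS}. Let $\Q$ be the cone
of polynomials $s_0+(1-\norm{z}^2)s_1$ in $z\in\R^n$, where $s_0$ and
$s_1$ are sums of squares of degree at most $2d$ and $2d-2$. In part
(ii) below the coefficients of $F_3$ are unrestricted. The statement is
a polynomial relative of the decomposition of Fefferman and Phong
\cite{FP78}; see \cite{ZC26} for related results on regularized
quartics.

\begin{proposition}\label{PropLocal}
  There is a constant $C$ with the following properties.
  \begin{enumerate}[label=(\roman*)]
  \item If $\deg g\leq2d$, then $g+C\norm{g}\in\Q$.
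  \item If $\deg F_3\leq3$ and $F=F_3+\norm{z}^4$ is nonnegative on
    $\R^n$, then $F+C\in\Q$.
  \end{enumerate}
\end{proposition}
\begin{proof}
  (i) For $|\beta|\leq d-1$ we have
  \[
    z^{2\beta}(1-z_i^2)=z^{2\beta}(1-\norm{z}^2)
    +\sum_{k\neq i}z^{2\beta}z_k^2\in\Q .
  \]
  Telescoping gives $1-z^{2\beta}\in\Q$ for $|\beta|\leq d$. Hence, for
  $|\beta|,|\beta'|\leq d$,
  \[
    2(1\pm z^{\beta+\beta'})=(z^\beta\pm z^{\beta'})^2
    +(1-z^{2\beta})+(1-z^{2\beta'})\in\Q .
  \]
  Summing over the monomials of $g$ proves the claim.

  (ii) The function $(F+1)/(1-\norm{z}^2)$ attains a minimum $\mu>0$ on
  the open unit ball, say at $\bar z$. The polynomial
  \[
    G(w)=F(\bar z+w)+1-\mu(1-\norm{\bar z+w}^2)
  \]
  is nonnegative on all of $\R^n$ and vanishes at the origin. Thus
  $G=G_2+G_3+\norm{w}^4$ with forms $G_2,G_3$ of degree two and three.
  Restriction to lines through the origin shows $G_2\geq0$ and
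  $G_3^2\leq4G_2\norm{w}^4$.

  Choose orthonormal coordinates in which $G_2=\sum_ih_i^2w_i^2$ with
  $h_1\geq\dots\geq h_n\geq0$. On the subspace $w_1=\dots=w_{i-1}=0$ we
  have $|G_3(w)|\leq2h_i\norm{w}^3$. So the monomials of $G_3$ that
  involve only $w_i,\dots,w_n$ have coefficients of size $O(h_i)$.
  Grouping the monomials by their least index yields
  $G_3=2\sum_ih_iw_iq_i$ with quadratic forms $q_i$ of norm $O(1)$.
  Consequently,
  \[
    G=\sum_i(h_iw_i+q_i)^2+\Big(\norm{w}^4-\sum_iq_i^2\Big).
  \]
  Since $\norm{\bar z}<1$, the last bracket has norm $O(1)$ as a
  polynomial in $z=\bar z+w$. By (i) it belongs to $\Q$ after adding a
  constant. Finally, $F+1=G+\mu(1-\norm{z}^2)$.
\end{proof}

\begin{theorem}\label{ThUpper}
  For $0<\delta\leq1/2$ the set $M_{n,2d}$ has a homogeneous
  $\delta$-approximation $S\supseteq M_{n,2d}$ of the form
  \eqref{EqShadow} with $\ell+m\leq C\delta^{-n/4}$. Its matrix
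  inequality is block diagonal with blocks of order at most
  $\binom{n+d}{d}$.
\end{theorem}
\begin{proof}
  Let $0<\eta\leq1$. Cover each facet $\{x_i=1\}$, $i=0,\dots,n$, of the
  cube $[-1,1]^{n+1}$ by $O(\eta^{-n})$ balls of radius $\eta$ with
  centers $a$ in the facet. Parametrize each ball by
  $\varphi(z)=a+\eta z$, where $z\in\R^n$ is placed in the coordinates
  other than $x_i$. Every nonzero point of $\R^{n+1}$ is a multiple of
  some $\varphi(z)$ with $z\in B$. With $e=\sum_{i=0}^nx_i^{2d}$ we
  claim that
  \begin{equation}\label{EqCert}
    (f+C\eta^4e)\circ\varphi\in\Q
    \quad\text{for all $f\in\Pos\cap B$ and all $\varphi$.}
  \end{equation}
  The polynomial $h(z)=f(a+z)$ is nonnegative and has norm $O(1)$. Let
  $h_{\leq3}$ be its part of degree at most three. For a sufficiently
  large constant $C_1$ the polynomial $h_{\leq3}+C_1\norm{z}^4$ is at
  least $h$ on $B$ and nonnegative outside $B$. Hence
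  \[
    F(z)=\eta^{-4}h_{\leq3}(\eta z)+C_1\norm{z}^4
  \]
  is nonnegative on $\R^n$. The difference $\eta^{-4}f\circ\varphi-F$
  has norm $O(1)$. Proposition~\ref{PropLocal}, applied to $F/C_1$ and
  to this difference, gives $f\circ\varphi+C\eta^4\in\Q$. As
  $e\circ\varphi-1$ is a sum of squares, \eqref{EqCert} follows.

  Let $\mathcal L$ be the cone of linear functionals on polynomials of
  degree at most $2d$ that are nonnegative on $\Q$. It is defined by two
  matrix inequalities of order at most $\binom{n+d}{d}$. For
  $\lambda\in\mathcal L$ define $\varphi_*\lambda\in\R^{D+1}$ by
  $f\T(\varphi_*\lambda)=\lambda(f\circ\varphi)$, and put
  \[
    K'=\sum_\varphi\varphi_*\mathcal L,\qquad
    S=\{z\in\R^D\mid(z,1)\in K'\}.
  \]
  Write the $D+1$ equations in this description as pairs of
  inequalities. Then $S$ has the form \eqref{EqShadow} with
  $\ell+m=O(\eta^{-n})$.

  Evaluations at points of $B$ belong to $\mathcal L$, so $K'$ contains
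  $\cone v(\R^{n+1})$. The latter cone is closed, because it is
  generated by a compact set on which $e$ is positive. Thus
  $M_{n,2d}\subseteq S$ and $K\subseteq\homog S\subseteq\cl K'$. By
  \eqref{EqCert}, all $z\in K'$ and $f\in\Pos\cap B$ satisfy
  $f\T z\geq-C\eta^4e\T z$. Now \eqref{EqDist} yields
  $d(z,K)\leq C\eta^4\norm{z}$, and it remains to choose
  $\eta=c\,\delta^{1/4}$.
\end{proof}

\section{Eliminating auxiliary variables}\label{sec4}

Scheiderer's argument \cite{Sch18} selects the auxiliary variables
analytically near a generic point and then passes to the leading term of
a polynomial at that point. We need a quantitative substitute for the
selection. We obtain it by averaging over parallel affine subspaces. The
smoothing effect of such averages is well known in harmonic analysis,
see e.g.\ \cite{PS00}, and a related effect is used for lower bounds in
\cite{KR11,Faw21}.

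We begin with a variant of the factorization theorem of
\cite{Yan91,GPT13}. Let $\Omega=[-n,n]^n$.

\begin{definition}
  A \emph{$\delta$-factorization of type $(r,N)$} consists of a Borel
  map $X\colon\Omega\to\Sym^r_+$ with finitely many values and
  $\dim\lin X(\Omega)\leq N$, and of matrices $Y_f\in\Sym^r_+$,
  $f\in\Pos$, such that
  \[
    |X(x)\bullet Y_f-f(x)|\leq\delta\norm{f}
    \quad\text{for all $x\in\Omega$ and $f\in\Pos$.}
  \]
\end{definition}

\begin{proposition}\label{PropFact}
  Let $0<\delta<1$. If the set \eqref{EqShadow} is a homogeneous
  $\delta$-approximation of $M_{n,2d}$, then there is a
  $C\delta$-factorization of type $(r,m+D+1)$ with $r\leq\ell+1$.
\end{proposition}
\begin{proof}
  For $w=(z,z_0,y)\in\R^D\times\R\times\R^m$ let $\Lambda(w)$ be the
  block diagonal matrix with blocks $z_0A_0+\A(z)+\B(y)$ and $z_0$. Put
  $G=\{w\mid\Lambda(w)\succeq0\}$, $\pi(w)=(z,z_0)$ and $L=\pi(G)$.
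  Since $\delta<1$, the set $S$ contains a point $\bar z$. Adding a
  positive multiple of $(\bar z,1)$ to a point of $L$ gives a point of
  $\cone(S\times\{1\})\subseteq L$. Hence $\cl L=\homog S$.

  Let $\bar w$ be a relative interior point of $G$. For $w\in\lin G$ and
  small $t>0$ we have $\Lambda(\bar w\pm tw)\succeq0$, so $\Lambda(w)$
  vanishes on the kernel of $\Lambda(\bar w)$. We restrict $\Lambda$ to
  $\lin G$ and its values to the range of $\Lambda(\bar w)$, whose
  dimension we call $r$. This does not change $G$. By \ref{F2}, for
  every $g\in-L^*$ there is $Y(g)\succeq0$ with
  \begin{equation}\label{EqDual}
    g\T\pi(w)=\Lambda(w)\bullet Y(g)\quad\text{for all }w\in G .
  \end{equation}
  The compact set $v(1,\Omega)$ lies in $K$. Thus there is a Borel map
  $x\mapsto w(x)\in G$ with finitely many values such that
  $\norm{\pi(w(x))-v(1,x)}\leq C\delta$. Put $X(x)=\Lambda(w(x))$. For
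  $f\in\Pos$, fact \ref{F1} provides $g\in-L^*$ with
  $\norm{g-f}\leq\delta\norm{f}$. Put $Y_f=Y(g)$. The required estimate
  follows from \eqref{EqDual}.
\end{proof}

The next result replaces the arbitrary map $X$ by a polynomial in fewer
variables. The error depends on $N$ but not on $r$.

\begin{proposition}\label{PropSmooth}
  Suppose that a $\delta$-factorization of type $(r,N)$ exists, where
  $0<\delta\leq1$. Let $p,j\geq1$ be integers with $2j<n-2p$ and let
  $0<\rho\leq1$. Then there is a polynomial map
  $P\colon\R^p\to\Sym^r$ of degree less than $j$ with $P\succeq0$ on
  $\rho B$ and the following property. For every nonnegative quartic
  form $F$ on $\R^p$ with $\norm{F}\leq1$ there is $Y\succeq0$ such that
  \[
    |P(\tau)\bullet Y-F(\tau)|\leq C\big(\delta+\sqrt N\rho^{\,j}\big)
    \quad\text{for all }\tau\in\rho B .
  \]
\end{proposition}
\begin{proof}
  \emph{Choice of a norm.} The set $U=\conv(\pm X(\Omega))$ is a
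  symmetric polytope in $W=\lin X(\Omega)$. Apply \ref{F3} to the norm
  with unit ball $U$. The resulting Euclidean norm satisfies
  $|X(x)|\leq\sqrt N$. Triangulate the boundary of $U$ without new
  vertices. Every $Z\in W$ is a combination $\sum_ic_i(\pm X_i)$ of the
  vertices of one simplex, where $X_i\in X(\Omega)$, $c_i\geq0$ and
  $\sum_ic_i=\norm{Z}_U\leq|Z|$. Setting $\mu(Z)=\sum_ic_iX_i$ defines a
  continuous map with
  \begin{equation}\label{EqMajor}
    \pm Z\preceq\mu(Z),\qquad
    \mu(Z)\bullet Y_f\leq C\,|Z|\,\norm{f}\quad\text{for all }f\in\Pos .
  \end{equation}

  \emph{Averaging.} Let $k=n-p$, write $x=(t,u)\in\R^p\times\R^k$ and
  extend $X$ by zero outside $\Omega$. For $V\in[0,1]^{p\times k}$ put
  \[
    X_V(\tau)=\int_{[0,1]^k}X(\tau-Vu,u)\,du\succeq0 .
  \]
  If $\tau\in B$, all points $(\tau-Vu,u)$ in this integral belong to
  $\Omega$. Given $F$, the polynomial $f(t,u)=F(t+Vu)$ belongs to $\Pos$
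  and has norm $O(1)$. Therefore
  \begin{equation}\label{EqAvg}
    |X_V(\tau)\bullet Y_f-F(\tau)|\leq C\delta
    \quad\text{for all }\tau\in B .
  \end{equation}

  \emph{Smoothness.} Let $\widehat X(\xi,u)$ be the Fourier transform of
  $X$ with respect to $t$, and extend $|\cdot|$ to a Hermitian norm on
  the complexification of $W$. The Fourier transform of $X_V$ is
  \[
    \widehat X_V(\xi)=\int_{[0,1]^k}e^{-\mathrm i(V\T\xi)\T u}\,
    \widehat X(\xi,u)\,du .
  \]
  Fix $\xi\neq0$ and an index $a$ for which $|\xi_a|$ is largest. If row
  $a$ of $V$ runs through $[0,1]^k$ while the other rows are fixed,
  then $V\T\xi$ runs through a cube of side length $|\xi_a|$.
  Plancherel's theorem in $\R^k$ gives
  \[
    \int_{[0,1]^{p\times k}}|\widehat X_V(\xi)|^2\,dV\leq
    \Big(\frac{2\pi}{|\xi_a|}\Big)^k\int_{[0,1]^k}|\widehat X(\xi,u)|^2\,du .
  \]
  By the Cauchy--Schwarz inequality the same holds with the factor
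  $(2\pi/|\xi_a|)^k$ replaced by one. We multiply by
  $(1+\norm{\xi})^k$, integrate over $\xi$ and apply Plancherel's
  theorem in $\R^p$. Since $|X|^2\leq N$, some $V$ satisfies
  \[
    \int_{\R^p}(1+\norm{\xi})^k\,|\widehat X_V(\xi)|^2\,d\xi\leq CN .
  \]
  Fix this $V$. As $k-2j>p$, the Cauchy--Schwarz inequality yields
  \begin{equation}\label{EqFourier}
    \int_{\R^p}(1+\norm{\xi})^j\,|\widehat X_V(\xi)|\,d\xi\leq C\sqrt N .
  \end{equation}
  Thus $X_V$ agrees almost everywhere with its inverse Fourier integral,
  which is $j$ times continuously differentiable. We replace $X_V$ by
  this function. By continuity, $X_V\succeq0$ and \eqref{EqAvg} remain
  valid.

  \emph{Taylor expansion.} Let $T$ be the Taylor polynomial of $X_V$ of
  degree $j-1$ at the origin and put
  \[
    E=\int_{\R^p}\norm{\xi}^j\Big(\mu\big(\operatorname{Re}\widehat X_V(\xi)\big)
    +\mu\big(\operatorname{Im}\widehat X_V(\xi)\big)\Big)\,d\xi\succeq0 .
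  \]
  The function $e^{\mathrm i\xi\T\tau}$ differs from its Taylor
  polynomial of degree $j-1$ by at most $\norm{\xi}^j\norm{\tau}^j$.
  Hence \eqref{EqMajor} and \eqref{EqFourier} imply
  \[
    \pm\big(X_V(\tau)-T(\tau)\big)\preceq\norm{\tau}^jE,\qquad
    E\bullet Y_f\leq C\sqrt N .
  \]
  The polynomial $P=T+\rho^{\,j}E$ satisfies
  $X_V\preceq P\preceq X_V+2\rho^{\,j}E$ on $\rho B$. Together with
  \eqref{EqAvg} this proves the claim for $Y=Y_f$.
\end{proof}

It remains to reduce the degree of $P$ to four and to make it
homogeneous.

\begin{definition}
  A quartic form $H\colon\R^p\to\Sym^r$ is \emph{$\varepsilon$-universal}
  if $H(\tau)\succeq0$ for all $\tau$ and if for every nonnegative
  quartic form $F$ on $\R^p$ there is $Y\succeq0$ with
  \[
    |H(\tau)\bullet Y-F(\tau)|\leq\varepsilon\norm{F}\norm{\tau}^4
    \quad\text{for all }\tau\in\R^p .
  \]
\end{definition}

The entries of $H$ are linear in the monomials of degree four. So $H$ is
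a matrix inequality in the quartic moments with no auxiliary variables.

\begin{theorem}\label{ThElim}
  Suppose that a $\delta$-factorization of type $(r,N)$ exists. Let
  $p,j\geq1$ be integers with $2j<n-2p$, let
  $0<\delta^{1/8}\leq\varepsilon\leq1$ and put
  $\rho=\delta^{1/4}\varepsilon^{-2}$. If $N\rho^{2j}\leq\delta^2$, then
  there is a $C\varepsilon$-universal form $H\colon\R^p\to\Sym^r$.
\end{theorem}
\begin{proof}
  Let $P$ be given by Proposition~\ref{PropSmooth}. For each nonnegative
  quartic form $F$ with $\norm{F}\leq1$ there is $Y\succeq0$ with
  $|P\bullet Y-F|\leq C\delta$ on $\rho B$. Denote by $P_i$ the
  homogeneous part of $P$ of degree $i$, and by $\bar P_t\succeq0$ the
  mean of $P$ over $tB$, where $0<t\leq\rho$.

  On polynomials of degree less than $j$, the mean of the absolute value
  over $B$ is a norm equivalent to the coefficient norm. We apply this
  to $\tau\mapsto w\T P(t\tau)w$ for $w\in\R^r$, which is nonnegative on
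  $B$, and obtain
  \begin{equation}\label{EqParts}
    \pm P_i(\tau)\preceq C_2\,t^{-i}\bar P_t\quad\text{for all }\tau\in B
  \end{equation}
  with a constant $C_2$. Put $\eta=\varepsilon\rho$ and
  $t_0=\varepsilon\eta=\delta^{1/4}$, and define
  \[
    G=jC_2\,\eta^{-4}\big(\varepsilon^{-3}\bar P_{t_0}
    +\varepsilon^5\bar P_\rho\big),\qquad
    H(\tau)=P_4(\tau)+\norm{\tau}^4G .
  \]
  Let $\norm{\tau}=1$. We use \eqref{EqParts} with $t=t_0$ for $i\leq3$
  and with $t=\rho$ for $i\geq5$. This gives
  $\pm\sum_{i\neq4}\eta^{i-4}P_i(\tau)\preceq G$ and thus
  \[
    0\preceq\eta^{-4}P(\eta\tau)\preceq H(\tau)\preceq
    \eta^{-4}P(\eta\tau)+2G .
  \]
  We have $\bar P_{t_0}\bullet Y\leq C\varepsilon^4\eta^4$ and
  $\bar P_\rho\bullet Y\leq C\varepsilon^{-4}\eta^4$, so
  $G\bullet Y\leq C\varepsilon$. Moreover,
  \[
    |\eta^{-4}P(\eta\tau)\bullet Y-F(\tau)|\leq C\delta\eta^{-4}
    =C\varepsilon^4 .
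  \]
  Hence $|H(\tau)\bullet Y-F(\tau)|\leq C\varepsilon$ on the unit
  sphere, and the claim follows by homogeneity.
\end{proof}

\section{Lower bounds for homogeneous
  $\delta$-approximations}\label{sec5}

In this section we show that universal forms are large and derive the
main result. The faces of a set defined by a matrix inequality without
auxiliary variables correspond to kernels of its matrices, see
\cite{RG95}. Our aim is to find many faces whose kernels are forced to
be nearly orthogonal.

We start with a family of quartic forms in the seven variables
$\zeta=(z_0,z,w)$, where $z=(z_1,z_2)$ and $w=(w_0,\dots,w_3)$. For
$\sigma\in[0,1/36]$ and $h\in\{0,1,2,3\}$ put
\[
  a_h(\sigma)=\sqrt{1+\sigma h^2},\qquad
  g_{h,\sigma}(z)=\frac{z_1^2+\sigma hz_2^2}{a_h(\sigma)},
\]
and define
\[
  f_\sigma(\zeta)=(z_0^2-\norm{w}^2)^2+2z_0^2\norm{z}^2
  +z_1^4+\sigma z_2^4-2\sum_{h=0}^3w_h^2\,g_{h,\sigma}(z).
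\]
With $b=(z_1^4+\sigma z_2^4)^{1/2}$ we have $b\leq\norm{z}^2$, and
$g_{h,\sigma}(z)\leq b$ by the Cauchy--Schwarz inequality. Hence
$f_\sigma\geq(z_0^2-\norm{w}^2+b)^2\geq0$. At $e_0=(1,0,0)$ every
$f_\sigma$ equals one. Nevertheless, a quartic form bounded by the
geometric mean of two different members of the family has to vanish at
$e_0$. The next proposition is a stable version of this statement.

\begin{proposition}\label{PropGadget}
  Let $\sigma,\sigma'\in[0,1/36]$ and $0<\theta\leq1$. Let $\Phi$ be a
  quartic form on $\R^7$ with coefficients in a real normed space such
  that
  \[
    \norm{\Phi(\zeta)}^2\leq(f_\sigma(\zeta)+\theta)(f_{\sigma'}(\zeta)+\theta)
    \quad\text{for all }\zeta\in3B .
  \]
  Then $(\sigma-\sigma')^2\norm{\Phi(e_0)}\leq C\sqrt\theta$ with an
  absolute constant $C$.
\end{proposition}
\begin{proof}
  First consider a polynomial $\phi(t)=\phi_0+\phi_1t+\phi_2t^2$ and
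  numbers $a,a'\in[1,2]$ with
  \[
    \norm{\phi(t)}^2\leq\big((t-a)^2+\theta\big)\big((t-a')^2+\theta\big)
    \quad\text{for }t\in[0,3].
  \]
  We claim that
  \begin{equation}\label{EqEdge}
    \phi_0=aa'\phi_2+O(\sqrt\theta).
  \end{equation}
  Assume $a\leq a'$ and put $t_1=a$, $t_2=a'+\sqrt\theta$. Since
  $t_2-t_1\geq\sqrt\theta$, both $\norm{\phi(t_1)}$ and
  $\norm{\phi(t_2)}$ are at most $2\sqrt\theta\,(t_2-t_1)$. So the
  affine function $\phi(t)-(t-t_1)(t-t_2)\phi_2$ has coefficients of
  norm $O(\sqrt\theta)$. As $\phi$ is bounded on $[0,3]$, we also have
  $\norm{\phi_2}=O(1)$. Evaluation at $t=0$ gives \eqref{EqEdge}.

  The forms $f_\sigma$ are even in each variable. Averaging $\Phi$ over
  all sign changes therefore preserves the hypothesis, and it does not
  change $\Phi(e_0)$. So we may assume that $\Phi$ is a quadratic form
  in the squares of the variables. Let $u_0,\dots,u_3$ be the standard
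  basis of the $w$-space, and abbreviate $a_h=a_h(\sigma)$ and
  $a_h'=a_h(\sigma')$. For $t\in[0,3]$ the points
  \[
    \big(1,\,0,\,\sqrt t\,u_h\big)\quad\text{and}\quad
    \big(0,\,(1,\sqrt h),\,\sqrt t\,u_h\big)
  \]
  lie in $3B$. There $f_\sigma$ takes the values $(t-1)^2$ and
  $(t-a_h)^2$, respectively. Along either curve $\Phi$ is a polynomial
  in $t$ of degree at most two, whose coefficient of $t^2$ is
  $\Phi(0,0,u_h)$. Applying \eqref{EqEdge} to both curves yields
  \[
    \Phi\big(0,(1,\sqrt h),0\big)=a_ha_h'\,\Phi(e_0)+O(\sqrt\theta),
    \qquad h=0,1,2,3 .
  \]
  The left hand side is a polynomial of degree at most two in $h$, so
  its third difference vanishes. On the other hand,
  \[
    a_ha_h'=\frac{a_h^2+a_h'^{\,2}}2-\frac{(\sigma-\sigma')^2}{2}\,\psi(h),
    \qquad\psi(h)=\frac{h^4}{(a_h+a_h')^2}.
  \]
  The first summand is quadratic in $h$. From
  $4\leq(a_h+a_h')^2\leq5$ we get
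  \[
    \psi(3)-3\psi(2)+3\psi(1)-\psi(0)\geq\tfrac{81}5-12>4 .
  \]
  Hence the third difference of $a_ha_h'$ has absolute value at least
  $2(\sigma-\sigma')^2$, which proves the claim.
\end{proof}

We now place $s^4$ independent copies of this family in $24s+1$
variables. The last two steps of the proof adapt standard arguments from
quantum information theory, namely the square root measurement, cf.\
\cite{BK02}, and the dimension bound for encodings, cf.\ \cite{Nay99}.

\begin{theorem}\label{ThUniversal}
  Let $s\geq1$, $p=24s+1$ and $\varepsilon>0$. If
  $H\colon\R^p\to\Sym^r$ is $\varepsilon$-universal, then
  $r\geq c\,\varepsilon^{-s^4/16}$, where $c>0$ depends only on $s$.
\end{theorem}
\begin{proof}
  We may assume that $\varepsilon$ is small in terms of $s$.

  \emph{Independent copies.} Write a point of $\R^p$ as
  $\tau=(\tau_0,(\tau_{a,i}))$ with $\tau_0\in\R$ and
  $\tau_{a,i}\in\R^6$, where $1\leq a\leq4$ and $1\leq i\leq s$. For
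  $\iota=(i_1,\dots,i_4)\in I=\{1,\dots,s\}^4$ define a linear map
  $E_\iota\colon\R^7\to\R^p$ as follows. The point $E_\iota(z_0,z,w)$
  has $\tau_0=z_0$ and $\tau_{a,i_a}=(z,w)$ for $a=1,\dots,4$, and its
  other blocks are zero. The point $\bar\tau=E_\iota e_0$ does not
  depend on $\iota$.

  Let $f^0=(z_0^2-\norm{w}^2)^2+2z_0^2\norm{z}^2$. The quartic form
  $f_\sigma-f^0$ depends only on $(z,w)$. Let $T_\sigma$ be the
  associated symmetric four-linear form on $\R^6$. For
  $y\in[0,1/36]^I$ put
  \[
    F_y(\tau)=f^0\Big(\tau_0,\sum_i\tau_{1,i}\Big)
    +\sum_{\iota\in I}T_{y_\iota}(\tau_{1,i_1},\dots,\tau_{4,i_4}).
  \]
  On the image of $E_\iota$ only one term of the last sum survives, so
  $F_y\circ E_\iota=f_{y_\iota}$. In particular, $F_y$ is nonnegative on
  $Z=\bigcup_\iota E_\iota(\R^7)$.

  The nonnegative quartic form
  \[
    \Pi(\tau)=\sum_a\sum_{i\neq i'}\norm{\tau_{a,i}}^2\norm{\tau_{a,i'}}^2
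    +\norm{\tau}^2\sum_a\Big\lVert\sum_i(\tau_{a,i}-\tau_{1,i})\Big\rVert^2
  \]
  vanishes on $Z$. On the unit sphere,
  $d(\tau,Z)\leq C\,\Pi(\tau)^{1/4}$. Indeed, let $\tau_{a,i_a}$ be a
  longest block for each $a$. All other blocks have norm at most
  $\Pi(\tau)^{1/4}$, and then the second sum shows
  $\norm{\tau_{a,i_a}-\tau_{1,i_1}}\leq C\,\Pi(\tau)^{1/4}$. The forms
  $F_y$ are uniformly Lipschitz on $B$. Hence, on the unit sphere,
  \[
    F_y\geq-C_3\Pi^{1/4}\geq-C_3\big(\varepsilon^{1/4}+\varepsilon^{-3/4}\Pi\big)
  \]
  with a constant $C_3$. So the form
  $F_y+C_3(\varepsilon^{1/4}\norm{\tau}^4+\varepsilon^{-3/4}\Pi)$ is
  nonnegative, and its norm is $O(\varepsilon^{-3/4})$. Universality
  provides $Y_y\succeq0$ with
  \begin{equation}\label{EqCopies}
    |H(E_\iota\zeta)\bullet Y_y-f_{y_\iota}(\zeta)|\leq\theta
    \quad\text{for all $\iota\in I$ and $\zeta\in3B$,}
  \end{equation}
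  where $\theta=C\varepsilon^{1/4}$. We may assume $\theta\leq1/4$. Put
  $Q=H(\bar\tau)^{1/2}$ and $W_y=QY_yQ$. Taking $\zeta=e_0$ in
  \eqref{EqCopies} shows $|\tr W_y-1|\leq1/4$.

  \emph{Recovering one parameter.} Let $J\geq1$ be an integer and
  $\Sigma=\{i/(36J)\mid i=1,\dots,J\}$. From now on $y$ is uniformly
  distributed on $\Sigma^I$, and $\mathbb E$ denotes the mean over $y$.
  Fix $\iota$. For $\sigma\in\Sigma$ let $\bar Y_\sigma$ be the mean of
  the matrices $Y_y$ with $y_\iota=\sigma$. It satisfies
  \eqref{EqCopies} for this $\iota$, with $f_\sigma$ in place of
  $f_{y_\iota}$. Since $\norm{AA'}_1\leq\fro{A}\fro{A'}$, the form
  \[
    \Phi(\zeta)=\bar Y_\sigma^{1/2}H(E_\iota\zeta)\bar Y_{\sigma'}^{1/2}
  \]
  satisfies the hypothesis of Proposition~\ref{PropGadget} in the trace
  norm. With $G_\sigma=Q\bar Y_\sigma^{1/2}$ we obtain
  \[
    \norm{G_\sigma\T G_{\sigma'}}_1\leq C\sqrt\theta\,(\sigma-\sigma')^{-2}
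    \quad\text{for }\sigma\neq\sigma' .
  \]
  Let $G$ be the $r\times rJ$ matrix with blocks $G_\sigma$, let
  $\Gamma=G\T G$, and let $\Gamma_0$ be the block diagonal part of
  $\Gamma$. Summation over $\sigma\neq\sigma'$ gives
  $\norm{\Gamma-\Gamma_0}_1\leq CJ^3\sqrt\theta$.

  Take the polar decomposition $G=U\Gamma^{1/2}$, where $U$ is a partial
  isometry with $U\T G=\Gamma^{1/2}$. Split $U$ into blocks $U_\sigma$
  and put $R_{\iota,\sigma}=U_\sigma U_\sigma\T$. These matrices are
  positive semidefinite and
  \begin{equation}\label{EqSum}
    \sum_{\sigma}R_{\iota,\sigma}^2\preceq\sum_\sigma R_{\iota,\sigma}
    =UU\T\preceq\mathrm{Id}.
  \end{equation}
  The blocks of $\Gamma^{1/2}$ are the matrices $U_{\sigma'}\T G_\sigma$,
  and $\fro{\Gamma^{1/2}}=\fro{G}$. Therefore
  \[
    \sum_\sigma(\mathrm{Id}-R_{\iota,\sigma})\bullet G_\sigma G_\sigma\T
    =\sum_{\sigma\neq\sigma'}\fro{U_{\sigma'}\T G_\sigma}^2
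    \leq\fro{\Gamma^{1/2}-\Gamma_0^{1/2}}^2\leq CJ^3\sqrt\theta
  \]
  by \ref{F4}. As $G_\sigma G_\sigma\T$ is the mean of the matrices
  $W_y$ with $y_\iota=\sigma$, this means
  \begin{equation}\label{EqDecode}
    \mathbb E\,(\mathrm{Id}-R_{\iota,y_\iota})\bullet W_y\leq CJ^2\sqrt\theta .
  \end{equation}

  \emph{Recovering all parameters.} Let $R_y$ be the product of the
  matrices $R_{\iota,y_\iota}$, $\iota\in I$, in a fixed order. Repeated
  use of \eqref{EqSum} gives $\sum_yR_y\T R_y\preceq\mathrm{Id}$, and
  taking traces yields
  \begin{equation}\label{EqCount}
    J^{s^4}\,\mathbb E\,\fro{R_y}^2\leq r .
  \end{equation}
  All factors of $R_y$ lie between $0$ and $\mathrm{Id}$. By
  telescoping, Jensen's inequality and \eqref{EqDecode},
  \[
    \mathbb E\,\fro{(\mathrm{Id}-R_y)W_y^{1/2}}
    \leq\sum_\iota\mathbb E\,\fro{(\mathrm{Id}-R_{\iota,y_\iota})W_y^{1/2}}
    \leq CJ\theta^{1/4}.
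  \]
  Choose $J=\lfloor c\,\theta^{-1/4}\rfloor$ such that the right hand
  side is at most $1/4$. We have $3/4\leq\fro{W_y^{1/2}}\leq2$.
  Consequently,
  \[
    \tfrac12\leq\mathbb E\,\fro{R_yW_y^{1/2}}\leq2\,\mathbb E\,\fro{R_y}.
  \]
  Now \eqref{EqCount} gives $r\geq J^{s^4}/16$. Since
  $J\geq c\,\varepsilon^{-1/16}$, the proof is complete.
\end{proof}

Combining this with the previous section shows that one of the two
parameters of a factorization must be large.

\begin{proposition}\label{PropAlt}
  Let $s\geq1$, $n\geq48s+5$, $0<\kappa<1$ and $0<\delta\leq1$. Every
  $\delta$-factorization of type $(r,N)$ satisfies
  \[
    N>\delta^{\,2-(1-\kappa)(n-48s-4)/4}
    \qquad\text{or}\qquad
    r\geq c\,\delta^{-\kappa s^4/128}.
  \]
\end{proposition}
\begin{proof}
  Put $p=24s+1$ and let $j$ be the largest integer with $2j<n-2p$. Then
  $j\geq1$ and $2j\geq n-48s-4$. Let $\varepsilon=\delta^{\kappa/8}$, so
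  that $\rho=\delta^{1/4}\varepsilon^{-2}=\delta^{(1-\kappa)/4}$. If the
  first inequality fails, then $N\rho^{2j}\leq\delta^2$. By
  Theorem~\ref{ThElim} there is a $C\varepsilon$-universal form
  $\R^p\to\Sym^r$, and Theorem~\ref{ThUniversal} gives the second
  inequality.
\end{proof}

\begin{theorem}\label{ThMain}
  Let $d\geq2$.
  \begin{enumerate}[label=(\roman*)]
  \item For every $n\geq1$ there are $c,C>0$, depending only on $n$ and
    $d$, such that
    \[
      c\,\delta^{-n/4+20n^{2/5}+15}\leq\size_\delta(M_{n,2d})
      \leq C\,\delta^{-n/4}\quad\text{for all }0<\delta\leq1/2 .
    \]
  \item For every $\gamma\in(0,1/4)$ there are $c_\gamma>0$ and
    $n_\gamma$ with the following property. Let $n\geq n_\gamma$ and let
    $\delta>0$ be sufficiently small in terms of $n$, $d$ and $\gamma$.
    Then every homogeneous $\delta$-approximation \eqref{EqShadow} of
    $M_{n,2d}$ with $m\leq\delta^{-\gamma n}$ has
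    $\ell\geq\delta^{-c_\gamma n^4}$.
  \end{enumerate}
\end{theorem}
\begin{proof}
  The upper bound in (i) is Theorem~\ref{ThUpper}. For the lower bounds
  we may assume that $\delta$ is small. By Proposition~\ref{PropFact},
  Proposition~\ref{PropAlt} then applies with $C\delta$ in place of
  $\delta$, with $r\leq\ell+1$ and with $N=m+D+1$.

  (i) Put $\beta=n/4-20n^{2/5}-15$. There is nothing to prove unless
  $\beta>0$. In that case $s=\lceil n^{2/5}\rceil$ and $\kappa=32n/s^4$
  satisfy $n\geq48s+5$ and $\kappa\leq32n^{-3/5}<1$. Moreover,
  $\kappa s^4/128=n/4$ and
  \[
    \frac{(1-\kappa)(n-48s-4)}4-2\geq\frac n4-\frac{\kappa n}4-12s-3\geq\beta .
  \]
  Hence $\max\{r,N\}\geq c\,\delta^{-\beta}$. The claim follows because
  $\max\{r,N\}\leq(D+1)(\ell+m)$.

  (ii) Put $\kappa=1/4-\gamma$ and $s=\lfloor\kappa n/48\rfloor$. For
  large $n$ we have $s\geq\kappa n/96$, $n\geq48s+5$ and
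  \[
    \frac{(1-\kappa)(n-48s-4)}4-2\geq\frac{(1-2\kappa)n}4-3>\gamma n .
  \]
  Thus the first alternative of Proposition~\ref{PropAlt} fails for
  small $\delta$. The second one gives the claim for any
  $c_\gamma<\kappa^5/(128\cdot96^4)$.
\end{proof}

\begin{remark}
  A $\delta$-net of the unit vectors of $\Pos$ with $O(\delta^{-D})$
  elements defines, by \ref{F1}, a polyhedral homogeneous
  $\delta$-approximation of $M_{n,2d}$ with $m=0$ and
  $\ell=O(\delta^{-D})$. For $d=2$ we have $D\leq4n^4$. So in this case
  the exponent in Theorem~\ref{ThMain}(ii) is optimal up to a factor
  depending only on $\gamma$.
\end{remark}

\begin{remark}\label{RemOrder}
  Removing redundant variables makes $\B$ injective, and then
  $\ell+m\leq2\ell^2$. Hence the order alone satisfies
  $\ell\geq c\,\delta^{-n/8+10n^{2/5}+8}$, however many auxiliary
  variables are used. The lower order terms have not been optimized. For
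  example, Proposition~\ref{PropAlt} with $s=1$ and small $\kappa$ gives
  a positive power of $1/\delta$ as soon as $n\geq61$.
\end{remark}

We conclude this section with the polar statement. A cone $L$ has a
\emph{semidefinite lift of dimension $N$} if it is a linear image of a
linear section of a product
$\Sym^{r_1}_+\times\dots\times\Sym^{r_q}_+$ with
$\sum_ir_i(r_i+1)/2=N$.

\begin{corollary}
  Let $d\geq2$ and $0<\delta\leq1/2$. The least dimension of a
  semidefinite lift of a cone $L$ with $\thd{\cl L}{\Pos}\leq\delta$
  obeys the two bounds of Theorem~\ref{ThMain}(i).
\end{corollary}
\begin{proof}
  For the upper bound take
  $L=\{f\mid f\circ\varphi\in\Q\text{ for all }\varphi\}$ in the
  notation of Theorem~\ref{ThUpper}. This cone is contained in $\Pos$
  and lies within $C\eta^4$ of it by \eqref{EqCert}. The Gram matrices
  of the sums of squares provide a lift of dimension $O(\eta^{-n})$.

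  Conversely, let $L$ have a lift of dimension $N$. Then
  $L=\pi(\{w\mid\Lambda(w)\succeq0\})$ with linear maps $\pi$ and
  $\Lambda$, where $\Lambda$ is block diagonal. We carry out the
  restriction in the proof of Proposition~\ref{PropFact} block by block.
  Then \eqref{EqDual} holds, and $Y(g)$ may be replaced by its block
  diagonal part. Now we exchange the roles of the two factors. By
  \ref{F1} there is a Borel map $x\mapsto g(x)\in-L^*$ with finitely
  many values and $\norm{g(x)-v(1,x)}\leq C\delta$. Put $X(x)=Y(g(x))$.
  For $f\in\Pos$ put $Y_f=\Lambda(w)$, where $\Lambda(w)\succeq0$ and
  $\norm{\pi(w)-f}\leq2\delta\norm{f}$. This is a
  $C\delta$-factorization of type $(r,N)$ with $r\leq N$, and the proof
  of Theorem~\ref{ThMain}(i) gives $N\geq c\,\delta^{-\beta}$.
\end{proof}

\section{Conclusions}

For moment sets of fixed degree $2d\geq4$ in $n$ variables, the optimal
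size of a semidefinite homogeneous $\delta$-approximation grows with an
exponent between $n/4-O(n^{2/5})$ and $n/4$. Here size counts the order
of the matrix inequality together with the auxiliary variables.
Certificates of fixed degree on a uniform subdivision are therefore
optimal among all spectrahedral shadows, up to lower order terms in the
exponent. For large $n$ and small $\delta$, a fixed relative saving in
the exponent of the number of auxiliary variables raises the exponent of
the order to at least a constant multiple of $n^4$.

Two questions remain open. We do not know the exact exponent for a given
$n$, and our lower bounds say nothing in few variables. Also, if only
the order of the matrix inequality is counted, Theorem~\ref{ThUpper} and
Remark~\ref{RemOrder} leave the leading term of the exponent between
$n/8$ and $n/4$.

\begin{thebibliography}{RRSW19}
\small
\bibitem[ADHS]{ADHS} A.~A. Ahmadi, S.~Dash, Y.~Hua and B.~Stellato.
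  Disjunctive sum of squares. Manuscript.
\bibitem[BK02]{BK02} H.~Barnum and E.~Knill. Reversing quantum dynamics
  with near-optimal quantum and classical fidelity.
  \emph{J. Math. Phys.} 43 (2002).
\bibitem[BN01a]{BN01a} A.~Ben-Tal and A.~Nemirovski. On polyhedral
  approximations of the second-order cone. \emph{Math. Oper. Res.} 26
  (2001).
\bibitem[BN01b]{BN01b} A.~Ben-Tal and A.~Nemirovski. \emph{Lectures on
  Modern Convex Optimization}. SIAM, 2001.
\bibitem[DL23]{DL23} D.~D\"orfler and A.~L\"ohne. Polyhedral
  approximation of spectrahedral shadows via homogenization.
  arXiv:2305.16909 (2023).
\bibitem[Dud74]{Dud74} R.~M. Dudley. Metric entropy of some classes of
  sets with differentiable boundaries. \emph{J. Approx. Theory} 10
  (1974).
\bibitem[Faw21]{Faw21} H.~Fawzi. On polyhedral approximations of the
  positive semidefinite cone. \emph{Math. Oper. Res.} 46 (2021).
\bibitem[FF21]{FF21} K.~Fang and H.~Fawzi. The sum-of-squares hierarchy
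  on the sphere and applications in quantum information theory.
  \emph{Math. Program.} 190 (2021).
\bibitem[FP78]{FP78} C.~Fefferman and D.~H. Phong. On positivity of
  pseudo-differential operators. \emph{Proc. Natl. Acad. Sci. USA} 75
  (1978).
\bibitem[GHR26]{GHR26} S.~Gharibian, C.~Hecht and D.~Rudolph.
  Semidefinite extension complexity of the separable set, with
  applications to approximate disentanglers. arXiv:2609.09033 (2026).
\bibitem[GPT13]{GPT13} J.~Gouveia, P.~A. Parrilo and R.~R. Thomas. Lifts
  of convex sets and cone factorizations. \emph{Math. Oper. Res.} 38
  (2013).
\bibitem[HN09]{HN09} J.~W. Helton and J.~Nie. Sufficient and necessary
  conditions for semidefinite representability of convex hulls and sets.
  \emph{SIAM J. Optim.} 20 (2009).
\bibitem[Joh48]{Joh48} F.~John. Extremum problems with inequalities as
  subsidiary conditions. In \emph{Studies and Essays Presented to
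  R.~Courant}. Interscience, 1948.
\bibitem[KL26]{KL26} P.~K. Kothari and A.~D. Lin. Exponential lower
  bounds on semidefinite programming relaxations for CSPs.
  arXiv:2612.02300 (2026).
\bibitem[KR11]{KR11} B.~Klartag and O.~Regev. Quantum one-way
  communication can be exponentially stronger than classical
  communication. In \emph{Proc. STOC}, 2011.
\bibitem[Las01]{Las01} J.~B. Lasserre. Global optimization with
  polynomials and the problem of moments. \emph{SIAM J. Optim.} 11
  (2001).
\bibitem[LRS15]{LRS15} J.~R. Lee, P.~Raghavendra and D.~Steurer. Lower
  bounds on the size of semidefinite programming relaxations. In
  \emph{Proc. STOC}, 2015.
\bibitem[Nay99]{Nay99} A.~Nayak. Optimal lower bounds for quantum
  automata and random access codes. In \emph{Proc. FOCS}, 1999.
\bibitem[PP26]{PP26} N.~Pelleriti and S.~Pokutta. Exponential lower
  bounds for linear and semidefinite formulations and their
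  approximations via bounded independence. arXiv:2612.35578 (2026).
\bibitem[PS00]{PS00} Y.~Peres and W.~Schlag. Smoothness of projections,
  Bernoulli convolutions, and the dimension of exceptions.
  \emph{Duke Math. J.} 102 (2000).
\bibitem[PS70]{PS70} R.~T. Powers and E.~St{\o}rmer. Free states of the
  canonical anticommutation relations. \emph{Comm. Math. Phys.} 16
  (1970).
\bibitem[RG95]{RG95} M.~Ramana and A.~J. Goldman. Some geometric results
  in semidefinite programming. \emph{J. Global Optim.} 7 (1995).
\bibitem[RRSW19]{RRSW19} P.~Raghavendra, N.~Ryder, N.~Srivastava and
  B.~Weitz. Exponential lower bounds on spectrahedral representations of
  hyperbolicity cones. In \emph{Proc. SODA}, 2019.
\bibitem[Sch18]{Sch18} C.~Scheiderer. Spectrahedral shadows.
  \emph{SIAM J. Appl. Algebra Geom.} 2 (2018).
\bibitem[WW67]{WW67} D.~W. Walkup and R.~J.-B. Wets. Continuity of some
  convex-cone-valued mappings. \emph{Proc. Amer. Math. Soc.} 18 (1967).
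\bibitem[Yan91]{Yan91} M.~Yannakakis. Expressing combinatorial
  optimization problems by linear programs. \emph{J. Comput. System
  Sci.} 43 (1991).
\bibitem[ZC26]{ZC26} W.~Zhu and C.~Cartis. Sufficiently regularized
  nonnegative quartic polynomials are sum-of-squares. arXiv:2601.20418
  (2026).
\bibitem[ZG26]{ZG26} Y.~Zhao and T.~Gan. Sharp degree bounds for Putinar
  certificates in terms of the positivity margin via analytic sums of
  squares. arXiv:2610.26976 (2026).
\end{thebibliography}

\end{document}
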